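\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\dH}{d_{\mathrm H}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[Optimal rate of convergence in multiple SLE]{Optimal Rate of Convergence in Multiple SLE and a Tracy--Widom Law for the Hull Grown from a Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
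We study the convergence of multiple SLE, driven by $N$ Dyson Brownian particles with any $\beta>0$, to its hydrodynamic limit. The initial data are bounded and within Kolmogorov distance $O(1/N)$ of those of the limit. On compact subsets of the upper half-plane that avoid the limit hull, the Loewner maps converge at the exact order $1/N$. The earlier bound was $N^{-1/3+\eps}$, for $\beta=1,2$. Our estimate extends to microscopic distances from the hull. It implies that the hulls, with the real line adjoined, converge in Hausdorff distance at rate $O(\sqrt{\log N/N})$, and at rate $O(\log N/N)$ if all particles start from the origin. In the latter case we also show that, at a fixed time, the Hausdorff distance between the hulls themselves has exact order $N^{-2/3}$, and that the right extent of the hull has Tracy--Widom fluctuations.
\end{abstract}

\maketitle

\section{Introduction and main results}

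The Schramm--Loewner Evolution (SLE) of \cite{Schramm} encodes a random curve in the upper half-plane $\HH$ by a Brownian motion on the real line. When $N$ such curves grow simultaneously towards infinity, the Brownian motion is replaced by the Dyson Brownian motion (DBM) of random matrix theory. This link goes back to Cardy \cite{Cardy}. It raises the question of how much of the fine large-$N$ behaviour of eigenvalues is inherited by the Loewner maps and their hulls.

Fix $\beta>0$ and $N\ge2$, and put $\kappa=8/\beta$. Given deterministic points $\lambda_0^{(1)}\le\dots\le\lambda_0^{(N)}$ and independent standard Brownian motions $B^{(j)}$, the DBM is defined by
\begin{equation}\label{dbm}
d\lambda_t^{(j)}=\sqrt{\frac{\kappa}{N}}\,dB_t^{(j)}+\frac4N\sum_{k\ne j}\frac{dt}{\lambda_t^{(j)}-\lambda_t^{(k)}},\qquad j=1,\dots,N.
\end{equation}
For every $\beta>0$ this system has a unique continuous ordered strong solution, and each term of the drift is locally integrable in time \cite{CL}. We use the normalization of \cite{dMS}.\footnote{Equation (1) in the arXiv version of \cite{CLM} is printed with other constants and the opposite sign in the drift. The Burgers equation and the matrix model used in that paper correspond to \eqref{dbm}.} Let $\mu_t^N=\frac1N\sum_j\delta_{\lambda_t^{(j)}}$. Given a compactly supported probability measure $\mu_0^\infty$, let $\mu_t^\infty$ be its free convolution with the semicircle law of variance $4t$. For $\bullet\in\{N,\infty\}$ set
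\[
M_t^\bullet(z)=\int_\R\frac{2\,\mu_t^\bullet(dx)}{z-x},\qquad
\partial_tg_t^\bullet(z)=M_t^\bullet(g_t^\bullet(z)),\qquad g_0^\bullet(z)=z\in\HH .
\]
The hull $K_t^\bullet$ is the set of $z\in\HH$ for which the solution has lifetime at most $t$. The map $g_t^\bullet\colon\HH\setminus K_t^\bullet\to\HH$ is a conformal bijection, and we write $f_t^\bullet$ for its inverse. We call $g_t^N$ the multiple SLE maps. We never need the hulls to be generated by curves. The function $M_t^\infty$ solves the complex Burgers equation
\begin{equation}\label{burgers}
\partial_tM_t^\infty=-2M_t^\infty\,\partial_zM_t^\infty .
\end{equation}

Del Monaco and Schlei{\ss}inger \cite{dMS} proved, for $\kappa\le4$ and bounded initial data, that $g_t^N\to g_t^\infty$ locally uniformly in distribution when $\mu_0^N\to\mu_0^\infty$. Hotta and Katori \cite{HK} computed $K_t^\infty$ for one and two sources. The first rate is due to Campbell, Luh and Margarint \cite[Theorem 1.1]{CLM}. For $\beta\in\{1,2\}$ and particles started from the origin, they bound $|g_t^N-g_t^\infty|$ by $O(N^{-1/3+\eps})$ with overwhelming probability, uniformly for $t\le T$ and on a fixed compact set away from the hull. They leave open the problem of obtaining estimates as one approaches the hull.

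We know of no later improvement for the Loewner maps, but much more is known about the drivers. Their global fluctuations are Gaussian of order $1/N$ \cite{Isr,Bender,Unt}. Local laws are available for DBM with $\beta\ge1$ \cite{HL} and for $\beta$-ensembles \cite{BMP}. A local law of that strength, inserted in the Gr\"onwall argument of \cite{CLM}, would give $N^{-1+\eps}$ on fixed compact sets. However, the constant in that argument grows exponentially as one approaches the hull. We replace it by an approximate conservation law. This removes the loss $N^\eps$, reaches microscopic distances, and gives access to the hull itself.

Throughout we assume that, for some $R\ge1$,
\begin{equation}\label{A}\tag{A}
\operatorname{supp}\mu_0^N\cup\operatorname{supp}\mu_0^\infty\subset[-R,R],\qquad
\sup_{x\in\R}\big|(\mu_0^N-\mu_0^\infty)((-\infty,x])\big|\le\frac RN .
\end{equation}
The number $R$ may always be enlarged. Condition \eqref{A} holds for the \emph{start from the origin}, $\mu_0^N=\mu_0^\infty=\delta_0$, and for particles placed at the quantiles of any compactly supported measure. Unless stated otherwise, $\mu_0^\infty$ may depend on $N$. Thus the choice $\mu_0^\infty=\mu_0^N$ covers all bounded initial data. Write
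\[
d_t(z)=\dist(z,K_t^\infty\cup\R).
\]

\begin{theorem}\label{thm:main}
Let $\beta,T>0$ and assume \eqref{A}. There are a constant $C=C(\beta,R,T)$ and a random variable $\Lambda\ge0$ with $\E e^\Lambda\le5$ such that, almost surely, the following holds for all $t\in[0,T]$ and all $z\in\HH\setminus K_t^\infty$ with $|z|\le R$. If
\begin{equation}\label{eq:cond}
\eps_t(z):=\frac CN\Big(\Lambda+\log\Big(2+\frac1{d_t(z)}\Big)\Big)\le d_t(z)\,|M_0^\infty(z)|,
\end{equation}
then $z\notin K_t^N$ and
\begin{equation}\label{eq:main}
|g_t^N(z)-g_t^\infty(z)|\le\frac{\eps_t(z)}{|M_t^\infty(g_t^\infty(z))|}.
\end{equation}
In particular, let $G\subset\HH\setminus K_T^\infty$ be compact. There is $c>0$, depending only on $\beta,R,T$, $\max_G|z|$ and $\min_Gd_T$, such that for $0\le x\le N$
\begin{equation}\label{eq:compact}
\Prob\Big(G\cap K_T^N=\emptyset\ \text{ and }\sup_{t\in[0,T],\,z\in G}|g_t^N(z)-g_t^\infty(z)|\le\frac xN\Big)\ge1-14e^{-cx}.
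\end{equation}
\end{theorem}

For the start from the origin, $|M_0^\infty(z)|=2/|z|$ and $|M_t^\infty(g_t^\infty(z))|\ge1/|z|$, by \eqref{eq:explicit} below. So in this case, with probability at least $1-5N^{-p}$, the error is $O(\log N/N)$ simultaneously for all $t\le T$ and $|z|\le R$ with $d_t(z)\ge C_p\log N/N$. The next statement shows that the order $1/N$ cannot be improved at any point.

\begin{proposition}\label{prop:clt}
Let $\beta>0$, let $\mu_0^\infty$ and $R$ be independent of $N$, and assume \eqref{A} for all $N$. Fix $t>0$ and $z\in\HH\setminus K_t^\infty$. There is a bounded deterministic sequence $c_N$ such that $N(g_t^N(z)-g_t^\infty(z))-c_N$, which is defined with probability tending to one, converges in law to a centred Gaussian vector in $\C=\R^2$ that is not identically zero.
\end{proposition}

Convergence of the maps does not by itself give convergence of the hulls, since it does not detect thin arms or nearly closed bays. Let $\dH$ denote the Hausdorff distance.

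\begin{theorem}\label{thm:hull}
Let $\beta,T,p>0$ and assume \eqref{A}. There is $C=C(\beta,R,T,p)$ such that the following holds with probability at least $1-CN^{-p}$. For all $t\in[0,T]$, every $z\in K_t^N\cup K_t^\infty$ lies within distance
\begin{equation}\label{eq:rho}
\frac{C\log N}{N\min(1,|M_0^\infty(z)|)}
\end{equation}
of both $K_t^N\cup\R$ and $K_t^\infty\cup\R$. Moreover,
\[
\sup_{t\in[0,T]}\dH(K_t^N\cup\R,\,K_t^\infty\cup\R)\le
\begin{cases}C\sqrt{\log N/N}&\text{in general},\\ C\log N/N&\text{for the start from the origin}.\end{cases}
\]
\end{theorem}

If the real line is not adjoined, the distance is governed by the two ends of the hull. For the start from the origin, the closure of $K_t^\infty$ meets $\R$ in $[-r_t,r_t]$, where $r_t=2\sqrt{et}$ \cite{dMS}. Put
\[
\xi_N^+=N^{2/3}\Big(\frac{\lambda_t^{(N)}}{2\sqrt t}-2\Big),\qquad
\xi_N^-=N^{2/3}\Big(-\frac{\lambda_t^{(1)}}{2\sqrt t}-2\Big).
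\]
Each of these converges in law to the Tracy--Widom distribution $\mathrm{TW}_\beta$, normalized as in \cite{RRV}; see Section \ref{sec:tools}.

\begin{theorem}\label{thm:TW}
Let $\beta>0$, start the DBM from the origin, and fix $t>0$. As $N\to\infty$,
\begin{align}
N^{2/3}\Big(\frac1{r_t}\sup_{z\in K_t^N}\Re z-1\Big)&\longrightarrow\mathrm{TW}_\beta&&\text{in law},\label{eq:TW1}\\
N^{2/3}\dH(K_t^N,K_t^\infty)-r_t\max(|\xi_N^+|,|\xi_N^-|)&\longrightarrow0&&\text{in probability}.\label{eq:TW2}
\end{align}
In particular, $N^{2/3}\dH(K_t^N,K_t^\infty)$ is tight, and no subsequence tends to zero in probability.
\end{theorem}

\begin{remark}
For $\beta=2$ the variables $\xi_N^\pm$ are asymptotically independent \cite{BDN}, so \eqref{eq:TW2} identifies the limit law of the Hausdorff distance. The orders that we prove to be optimal are $1/N$ in \eqref{eq:compact} and $N^{-2/3}$ in Theorem \ref{thm:TW}. We do not claim optimality of the logarithm in \eqref{eq:cond} or of the bounds in Theorem \ref{thm:hull}.
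\end{remark}

All of these results rest on one estimate. For $w\in\HH$ define, with the principal branch,
\[
U_t^\bullet(w)=2\int_\R\log(w-x)\,\mu_t^\bullet(dx),\qquad L(w)=\log\Big(2+|w|+\frac1{\Im w}\Big).
\]
Then $(U_t^\bullet)'=M_t^\bullet$, and $U_t^\bullet$ is injective on $\HH$ by Proposition \ref{prop:stab}. We use $U_0^\infty$ as a coordinate in which to compare the inverse maps.

\begin{theorem}\label{thm:tech}
Let $\beta,T>0$ and assume \eqref{A}. There are $C=C(\beta,R,T)$ and a random variable $\Lambda\ge0$, not depending on $R$ or $T$, such that $\E e^\Lambda\le5$ and, almost surely,
\[
\big|U_0^\infty(f_t^N(w))-U_0^\infty(f_t^\infty(w))\big|\le\frac CN\big(\Lambda+L(w)\big)\qquad\text{for all }t\in[0,T],\ w\in\HH .
\]
\end{theorem}

The proof combines two known devices. The first is the complex logarithmic martingale with which Katori and Koshida \cite{KK} couple multiple SLE to the Gaussian free field. A related integral of motion for $\kappa=0$ appears in \cite{ABKM}. The second is the method of characteristics for DBM (see \cite{HL}), with the random velocity $M_t^N+M_t^\infty$ used for global fluctuations in \cite{Isr,Bender,Unt}. Both flows are Loewner flows. Along each of them, the error in the logarithmic potential is controlled by the logarithm of the factor by which the imaginary part has decreased. This is why the estimate loses only a logarithm at the boundary.

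Section \ref{sec:hull} contains a priori estimates on the maps and hulls. Section \ref{sec:rmt} contains the stochastic analysis and the proof of Theorem \ref{thm:tech}. Theorem \ref{thm:main} and Proposition \ref{prop:clt} are proved in Section \ref{sec:main}, and Theorems \ref{thm:hull} and \ref{thm:TW} in Section \ref{sec:geom}. The Appendix contains the stability statement that replaces Gr\"onwall's inequality. Constants $c,C>0$ may change from line to line and, unless stated otherwise, depend only on $\beta,R,T,p$.

\section{Location of the multiple SLE hull}\label{sec:hull}

Let $D(z,r)$ be the open disc with centre $z$ and radius $r$. We use Koebe's theorems \cite[Section 1.3]{Pom}: if $F$ is holomorphic and injective on $D(z,r)$, then
\begin{gather}
F(D(z,r))\supset D\big(F(z),\tfrac14r|F'(z)|\big),\label{koebe}\\
|F(u)-F(z)|\le\frac{|F'(z)|\,|u-z|}{(1-|u-z|/r)^2},\qquad u\in D(z,r).\label{growth}
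\end{gather}

Let $(\nu_t)_{t\ge0}$ be a weakly continuous family of measures of mass $m$ on $\R$, with supports bounded locally uniformly in $t$. Consider the flow
\[
\partial_t\phi_t(z)=\int_\R\frac{2\,\nu_t(dx)}{\phi_t(z)-x},\qquad\phi_0(z)=z\in\HH,
\]
up to the time $\tau_z$ at which $\Im\phi_t(z)$ tends to zero. Then $\phi_t$ maps the open set $\{z:\tau_z>t\}$ conformally onto $\HH$, and its inverse is obtained by solving the equation backwards \cite[Section 4.1]{Law}. Taking imaginary parts, and differentiating in $z$, we get for $t<\tau_z$
\begin{equation}\label{eq:ell}
\ell_t(z):=\log\frac{\Im z}{\Im\phi_t(z)}=\int_0^t\!\!\int_\R\frac{2\,\nu_s(dx)}{|\phi_s(z)-x|^2}\,ds,\qquad|\phi_t'(z)|\le e^{\ell_t(z)}.
\end{equation}
Since $|\phi_s(z)-x|\ge\Im\phi_s(z)$, we also have
\begin{equation}\label{eq:apriori}
(\Im z)^2-4mt\le(\Im\phi_t(z))^2\le(\Im z)^2,\qquad|\phi_t(z)-z|\le\frac{2mt}{\Im\phi_t(z)}.
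\end{equation}

We need the following standard facts on free convolution with a semicircle law \cite{Biane}. The family $\mu_t^\infty$ is weakly continuous, $\mu_t^\infty$ is supported in $[-R-4\sqrt t,R+4\sqrt t]$, equation \eqref{burgers} holds, and
\begin{equation}\label{eq:subord}
M_t^\infty(w)=M_0^\infty(h),\qquad h=w-2tM_t^\infty(w),\qquad w\in\HH .
\end{equation}

\begin{lemma}\label{lem:limit}
We have $\partial_tU_t^\infty=-(M_t^\infty)^2$ and $U_t^\infty=U_0^\infty\circ f_t^\infty$ on $\HH$. For $w\in\HH$,
\begin{equation}\label{eq:Mbounds}
\frac{2\Im w}{(|w|+R+4\sqrt t)^2}\le|M_t^\infty(w)|\le\frac1{\sqrt t}.
\end{equation}
If $z\in\HH\setminus K_t^\infty$, $|z|\le R$ and $w=g_t^\infty(z)$, then
\begin{equation}\label{eq:height}
4\Im w\,|M_t^\infty(w)|\ge d_t(z)|M_0^\infty(z)|,\qquad\Im w\ge c\,d_t(z)^3 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{burgers}, the function $U_t^\infty-U_0^\infty+\int_0^t(M_s^\infty)^2ds$ has zero derivative on $\HH$. It tends to zero at $i\infty$, so it vanishes. It follows that $\frac d{dt}U_t^\infty(g_t^\infty(z))=0$, which is the second identity.

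The lower bound in \eqref{eq:Mbounds} holds already for $|\Im M_t^\infty(w)|$. For the upper bound, \eqref{eq:subord} gives
\[
\Im h=\Im w+4t\Im h\int|h-x|^{-2}\mu_0^\infty(dx).
\]
So the integral is at most $1/(4t)$, and $|M_0^\infty(h)|\le t^{-1/2}$ by the Cauchy--Schwarz inequality.

Put $d=d_t(z)$, so that $d\le\Im z\le R$. Differentiating $U_t^\infty\circ g_t^\infty=U_0^\infty$ gives $M_t^\infty(w)(g_t^\infty)'(z)=M_0^\infty(z)$. By \eqref{koebe}, $4\Im w\ge d\,|(g_t^\infty)'(z)|$. This proves the first inequality in \eqref{eq:height}. If $t\ge d^2/8$, the second follows from the first, because $|M_t^\infty(w)|\le\sqrt8/d$ and $|M_0^\infty(z)|\ge d/(2R^2)$. If $t<d^2/8$, then $\Im w\ge d/\sqrt2$ by \eqref{eq:apriori}.
\end{proof}

The next bound is well known for $\beta\ge1$. We prove it for all $\beta>0$ in Section \ref{sec:tools}.

\begin{lemma}\label{lem:confine}
There is a constant $R_1=R_1(\beta,R,T)\ge R+4\sqrt T$ such that, with probability at least $1-Ce^{-cN}$, we have $|\lambda_t^{(j)}|\le R_1$ for all $j$ and all $t\le T$.
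\end{lemma}

On this event, a point with $|\Re z|>R_1$ moves horizontally away from $[-R_1,R_1]$ under both Loewner flows, so it survives beyond time $T$. Together with \eqref{eq:apriori}, this gives
\begin{equation}\label{eq:box}
K_T^N\cup K_T^\infty\subset\{z\in\HH:|\Re z|\le R_1,\ \Im z\le2\sqrt T\}\subset D(0,2R_1).
\end{equation}

\section{Random matrix techniques}\label{sec:rmt}

\subsection{Tools}\label{sec:tools}

Let $Z$ be a real continuous local martingale on a stochastic interval $[0,\sigma)$, with $Z_0=0$. The maximal inequality for the exponential supermartingale gives
\begin{equation}\label{eq:exp}
\Prob\big(Z_t\ge\tfrac b2\langle Z\rangle_t+x\text{ for some }t<\sigma\big)\le e^{-bx},\qquad b,x>0.
\end{equation}

The next two facts are used only for Theorem \ref{thm:TW}. First, the solution of \eqref{dbm} is a radial Dunkl process of type A and multiplicity $\beta/2$, run at speed $\kappa/N$ \cite{Demni}. Hence, for the start from the origin, the vector $y_j=\sqrt N\lambda_t^{(j)}/(2\sqrt t)$ has density proportional to
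\[
\prod_{j<k}|y_j-y_k|^\beta\,e^{-\beta\sum_jy_j^2/4}
\]
on ordered configurations \cite{RV}. Second, under this density $N^{1/6}(y_N-2\sqrt N)$ converges in law to the non-degenerate distribution $\mathrm{TW}_\beta$, for every $\beta>0$ \cite{RRV}. This variable is $\xi_N^+$, and $\xi_N^-$ has the same law by symmetry.

\begin{lemma}\label{lem:ito}
Let $w_t$ be an adapted $C^1$ process with values in $\HH$, or with real values $w_t>\lambda_t^{(N)}$. Put $a_j=(w_t-\lambda_t^{(j)})^{-1}$ and $M=M_t^N(w_t)=\frac2N\sum_ja_j$. Then
\[
d\big[U_t^N(w_t)\big]=\Big(M(\dot w_t-M)+\frac{4-\kappa}{N^2}\sum_ja_j^2\Big)dt-\frac{2\sqrt\kappa}{N^{3/2}}\sum_ja_j\,dB_t^{(j)} .
\]
\end{lemma}

\begin{proof}
It\^o's formula gives $d\log(w_t-\lambda_t^{(j)})=a_j(\dot w_t\,dt-d\lambda_t^{(j)})-\frac\kappa{2N}a_j^2dt$. Multiply by $2/N$ and sum over $j$. Since $a_j-a_k=(\lambda_t^{(j)}-\lambda_t^{(k)})a_ja_k$, the interaction in \eqref{dbm} contributes
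\[
-\frac4{N^2}\sum_{j\ne k}a_ja_k=-M^2+\frac4{N^2}\sum_ja_j^2
\]
to the drift.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:confine}]
By symmetry it suffices to bound $\lambda_t^{(N)}$ from above. Let $v=3+\kappa/4$. Solve $\dot w_t=vM_t^N(w_t)$, $w_0=R+1$, on the maximal interval $[0,\sigma)$ on which $w_t>\lambda_t^{(N)}$. Put $I_t=\int_0^tM_s^N(w_s)^2ds$, so that $w_t\le R+1+v\sqrt{tI_t}$. All the $a_j$ are positive, so $\sum_ja_j^2\le N^2M^2/4$. As $U_0^N(w_0)\ge0$, Lemma \ref{lem:ito} gives
\[
U_t^N(w_t)\ge2I_t+Z_t,
\]
where $Z$ is a local martingale with $\langle Z\rangle_t\le\kappa I_t/N$. The mean $\bar\lambda_t$ of the particles is a Brownian motion with variance $\kappa t/N^2$. By \eqref{eq:exp}, outside an event of probability $e^{-2N/\kappa}+e^{-N^2/(2\kappa T)}$ we have $Z_t\ge-I_t-1$ for $t<\sigma$ and $\bar\lambda_t\ge-R-1$ for $t\le T$. For $t<\sigma$ with $t\le T$, Jensen's inequality then gives
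\[
I_t-1\le U_t^N(w_t)\le2\log(w_t-\bar\lambda_t)\le2\log\big(2R+2+v\sqrt{TI_t}\big).
\]
Thus $I_t\le C$ and $w_t\le C$. If $\sigma\le T$, then $w_t-\lambda_t^{(N)}\to0$ as $t\uparrow\sigma$, while all the differences $w_t-\lambda_t^{(j)}$ stay bounded. This contradicts $U_t^N(w_t)\ge-1$. Hence $\lambda_t^{(N)}<w_t\le C$ on $[0,T]$.
\end{proof}

\subsection{Concentration of the logarithmic potential}

For $\theta\in\{0,1\}$, let $\phi_t^\theta$ be the flow of Section \ref{sec:hull} with $\nu_t=\mu_t^N+\theta\mu_t^\infty$, and define $\tau_z^\theta$ and $\ell_t^\theta$ accordingly. Thus $\phi_t^0=g_t^N$. For $t<\tau_z^\theta$ set
\[
F_t^\theta(z)=N\Big[(U_t^N-\theta U_t^\infty)(\phi_t^\theta(z))-(U_0^N-\theta U_0^\infty)(z)\Big].
\]
This function is continuous in $(t,z)$ and holomorphic in $z$. Apply Lemmas \ref{lem:limit} and \ref{lem:ito} with $w_t=\phi_t^\theta(z)$, so that $\dot w=M^N+\theta M^\infty$. The leading terms of the drift cancel:
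\[
M^N(\dot w-M^N)-\theta M^\infty(\dot w-M^\infty)=\theta(1-\theta)(M^\infty)^2=0 .
\]
With $a_j=(\phi_s^\theta(z)-\lambda_s^{(j)})^{-1}$, we are left with
\begin{equation}\label{eq:F}
F_t^\theta(z)=\frac{4-\kappa}N\int_0^t\sum_ja_j^2\,ds+X_t,\qquad X_t=-2\sqrt{\frac\kappa N}\sum_j\int_0^ta_j\,dB_s^{(j)} .
\end{equation}

\begin{lemma}\label{lem:point}
Let $c_\kappa=8\kappa+|\kappa-4|/2$ and
\[
Y^\theta(z)=\sup_{t<\tau_z^\theta}\big(|F_t^\theta(z)|-c_\kappa\ell_t^\theta(z)\big)\ge0 .
\]
Then $\E e^{Y^\theta(z)}\le5$ for every $z\in\HH$.
\end{lemma}

\begin{proof}
By \eqref{eq:ell}, $\frac2N\int_0^t\sum_j|a_j|^2ds\le\ell_t^\theta(z)$. So the drift in \eqref{eq:F} has modulus at most $\frac12|\kappa-4|\ell_t^\theta(z)$. Also, each of the four local martingales $\pm\Re X$, $\pm\Im X$ has bracket at most $2\kappa\ell_t^\theta(z)$. Apply \eqref{eq:exp} to each, with $b=4$ and with $x/2$ in place of $x$. Outside an event of probability $4e^{-2x}$, we get $|X_t|\le8\kappa\ell_t^\theta(z)+x$ for all $t<\tau_z^\theta$. Hence $\Prob(Y^\theta(z)>x)\le4e^{-2x}$, and $\E e^{Y^\theta(z)}\le1+\int_0^\infty4e^{-x}dx=5$.
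\end{proof}

\subsection{Extension to a uniform bound over $[0,T]\times\HH$}

We use subharmonicity in place of a net. With $dA$ denoting area measure, define
\[
\Xi_\theta=\frac2\pi\int_\HH\frac{e^{Y^\theta(z)}}{(1+|z|^2)^2}\,dA(z),\qquad\Lambda=\frac12\log(\Xi_0\Xi_1).
\]
The weight has total mass one, so $\Xi_\theta\ge1$ and $\E\Xi_\theta\le5$. Hence $\Lambda\ge0$ and $\log\Xi_\theta\le2\Lambda$. The Cauchy--Schwarz inequality gives $\E e^\Lambda\le5$.

\begin{lemma}\label{lem:unif}
Almost surely, for all $\theta\in\{0,1\}$, $t\le T$ and $w\in\HH$,
\[
\big|F_t^\theta\big((\phi_t^\theta)^{-1}(w)\big)\big|\le2\Lambda+CL(w).
\]
\end{lemma}

\begin{proof}
We drop the index $\theta$. Let $\eta=\Im w$ and $V=\phi_t^{-1}(D(w,\eta/2))$. By \eqref{eq:apriori} with $m\le2$, every $\zeta\in V$ satisfies
\[
e^{2\ell_t(\zeta)}\le1+32T/\eta^2,\qquad|\zeta|\le2|w|+8T/\eta .
\]
The function $\exp|F_t\circ\phi_t^{-1}|$ is subharmonic on $\HH$. The sub-mean value inequality on $D(w,\eta/2)$, a change of variables and \eqref{eq:ell} give
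\begin{align*}
e^{|F_t(\phi_t^{-1}(w))|}&\le\frac4{\pi\eta^2}\int_Ve^{|F_t(\zeta)|}|\phi_t'(\zeta)|^2\,dA(\zeta)\\
&\le\frac4{\pi\eta^2}\int_Ve^{Y(\zeta)+(c_\kappa+2)\ell_t(\zeta)}\,dA(\zeta)\le e^{CL(w)}\,\Xi .
\end{align*}
Taking logarithms completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tech}}

Let $E_N=N(U_0^N-U_0^\infty)$. Integration by parts and \eqref{A} give
\begin{equation}\label{eq:EN}
|E_N(z)|\le2R\int_{-R}^R\frac{dx}{|z-x|}\le C\log\Big(2+\frac1{\Im z}\Big).
\end{equation}
Fix $t\le T$ and $w\in\HH$, and put $z_\theta=(\phi_t^\theta)^{-1}(w)$. Then $z_0=f_t^N(w)$, and the definition of $F^\theta$ reads
\begin{align}
N\big[U_t^N(w)-U_0^\infty(f_t^N(w))\big]&=F_t^0(z_0)+E_N(z_0),\label{eq:id0}\\
N\big[U_t^N(w)-U_t^\infty(w)\big]&=F_t^1(z_1)+E_N(z_1).\label{eq:id1}
\end{align}
Since $\Im z_\theta\ge\Im w$, Lemma \ref{lem:unif} and \eqref{eq:EN} bound both right-hand sides by $C(\Lambda+L(w))$. Subtracting, we get
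\begin{equation}\label{eq:key}
|U_0^\infty(f_t^N(w))-U_t^\infty(w)|\le\frac CN(\Lambda+L(w)).
\end{equation}
By Lemma \ref{lem:limit}, this is the assertion of the theorem.\qed

\section{Proof of Theorem \ref{thm:main} and optimality of the rate}\label{sec:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $w=g_t^\infty(z)$ and $d=d_t(z)$. By \eqref{eq:height} and \eqref{eq:apriori}, $\Im w\ge cd^3$ and $|w|\le R+Cd^{-3}$. So $L\le C\log(2+1/d)$ on the closure of $D(w,\Im w/2)$. If the constant in \eqref{eq:cond} is large enough, \eqref{eq:key} shows that on this closed disc
\[
|U_0^\infty\circ f_t^N-U_t^\infty|\le\delta:=\eps_t(z)/64 .
\]
By \eqref{eq:cond} and \eqref{eq:height}, $16\delta\le\Im w\,|M_t^\infty(w)|$. Proposition \ref{prop:stab}(iii) provides $u\in\HH$ with
\[
|u-w|\le\frac{8\delta}{|M_t^\infty(w)|},\qquad U_0^\infty(f_t^N(u))=U_t^\infty(w)=U_0^\infty(z).
\]
As $U_0^\infty$ is injective, $f_t^N(u)=z$. Thus $z\notin K_t^N$ and $g_t^N(z)=u$, which proves \eqref{eq:main}.

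For \eqref{eq:compact}, enlarge $R$ so that $|z|\le R$ on $G$, and let constants depend also on $\max_G|z|$ and $\min_Gd_T$. Since $d_t\ge d_T$, we have $\eps_t(z)\le C(\Lambda+1)/N$ on $[0,T]\times G$. By \eqref{eq:Mbounds} and the above bounds on $w$, both $d_t(z)|M_0^\infty(z)|$ and $|M_t^\infty(g_t^\infty(z))|$ are bounded below there by a positive constant. So if $c$ is small and $x\le N$, the event in \eqref{eq:compact} contains $\{\Lambda+1\le cx\}$. By Markov's inequality, this has probability at least $1-5e^{1-cx}\ge1-14e^{-cx}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:clt}]
Limits of random quantities below are in probability. Let $w=g_t^\infty(z)$ and $w_N=g_t^N(z)$. By \eqref{eq:compact}, $N(w_N-w)$ is tight and $g_s^N(z)\to g_s^\infty(z)$ uniformly in $s\le t$. By the bound on \eqref{eq:id1} and Cauchy's estimates, the suprema of $N|U_s^N-U_s^\infty|$ and $N|M_s^N-M_s^\infty|$ over any compact subset of $[0,t]\times\HH$ are tight. In particular $\mu_s^N\to\mu_s^\infty$ weakly for each $s$.

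Let $h_s=w-2(t-s)M_t^\infty(w)$. This is the characteristic of \eqref{burgers} that ends at $w$, so $\dot h_s=2M_s^\infty(h_s)$. By continuous dependence for ordinary differential equations, $\Prob(\tau_{h_0}^1>t)\to1$ and $\phi_s^1(h_0)\to h_s$ uniformly in $s\le t$. Thus $w_N$ and $\phi_t^1(h_0)$ both tend to $w$, and the values of $N(U_t^N-U_t^\infty)$ at these two points differ by $o(1)$. Use \eqref{eq:id0} at $w_N$ and \eqref{eq:id1} at $\phi_t^1(h_0)$. Since $U_0^\infty(z)=U_t^\infty(w)$, a Taylor expansion of $U_t^\infty$ at $w$ gives
\[
M_t^\infty(w)\,N(w_N-w)=F_t^0(z)-F_t^1(h_0)+E_N(z)-E_N(h_0)+o(1).
\]
The terms $E_N$ are deterministic and bounded. The drifts in \eqref{eq:F} converge to constants. The martingale part of $F_t^0(z)-F_t^1(h_0)$ is
\[
-2\sqrt{\frac\kappa N}\sum_j\int_0^tq_s^N(\lambda_s^{(j)})\,dB_s^{(j)},\qquad q_s^N(x)=\frac1{g_s^N(z)-x}-\frac1{\phi_s^1(h_0)-x}.
\]
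Stop it when either trajectory reaches height $\Im w/2$, which happens by time $t$ with probability $o(1)$. The integrands are then bounded, and $q_s^N(x)$ converges uniformly to $q_s(x)=(g_s^\infty(z)-x)^{-1}-(h_s-x)^{-1}$. So the brackets and the cross bracket of the real and imaginary parts converge to deterministic continuous functions of time. A sequence of continuous local martingales with this property has a centred Gaussian limit with the limiting covariance \cite[Theorem 7.1.4]{EK}. At time $t$, the limit has second absolute moment
\[
4\kappa\int_0^t\!\!\int_\R|q_s(x)|^2\,\mu_s^\infty(dx)\,ds .
\]
The paths $g_s^\infty(z)$ and $h_s$ reach $w$ with the distinct velocities $M_t^\infty(w)$ and $2M_t^\infty(w)$. They therefore differ for $s$ slightly less than $t$, and for such $s$ the function $q_s$ has no zeros. So the moment is positive.
\end{proof}

\section{Proofs of Theorems \ref{thm:hull} and \ref{thm:TW}}\label{sec:geom}

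Let $\mathcal E$ be the intersection of $\{\Lambda\le p\log N\}$ with the event of Lemma \ref{lem:confine}. Then $\Prob(\mathcal E)\ge1-CN^{-p}$, and \eqref{eq:box} holds on $\mathcal E$.

\subsection{Proof of Theorem \ref{thm:hull}}

We work on $\mathcal E$. Let $\rho$ be the quantity \eqref{eq:rho} with a large constant $C_1$ in place of $C$. Then $\rho\ge2/N$ and $\rho|M_0^\infty(z)|\ge C_1\log N/N$. The constants $C$ in the next two paragraphs do not depend on $C_1$.

Suppose $z\in K_t^N$ and $d_t(z)>\rho$. Apply Theorem \ref{thm:main} with $2R_1$ in place of $R$. We have $\eps_t(z)\le C\log N/N$, so \eqref{eq:cond} holds if $C_1\ge C$. This gives $z\notin K_t^N$, a contradiction.

Now suppose $z\in K_t^\infty$. We must show that $\dist(z,K_t^N\cup\R)\le\rho$, and we may assume $\Im z>\rho$. Choose a time $s<t$ at which $w=g_s^\infty(z)$ has imaginary part $\eta=N^{-3}$. By \eqref{eq:apriori}, $4s\ge N^{-2}$ and $|w|\le CN^3$. By \eqref{eq:Mbounds}, $|M_s^\infty|\le2N$ on $\HH$. Since $U_s^\infty(w)=U_0^\infty(z)$, \eqref{eq:key} gives, for $u\in D(w,\eta/2)$,
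\[
|U_0^\infty(f_s^N(u))-U_0^\infty(z)|\le\frac{C\log N}N+N\eta<\frac{\rho}{36}|M_0^\infty(z)|,
\]
provided $C_1$ is large. By Proposition \ref{prop:stab}(ii), $f_s^N$ maps $D(w,\eta/2)$ into $D(z,\rho/9)$. Cauchy's estimate gives $\eta|(f_s^N)'(w)|\le2\rho/9$. Applying \eqref{koebe} to $g_s^N$, we obtain
\[
\dist(f_s^N(w),K_s^N\cup\R)\le4\eta|(f_s^N)'(w)|\le8\rho/9 .
\]
As $K_s^N\subset K_t^N$, it follows that $\dist(z,K_t^N\cup\R)\le\rho$.

Both distances are also at most $\Im z$. By \eqref{eq:Mbounds}, $\min(1,|M_0^\infty(z)|)\ge c\Im z$ on the hulls. Hence
\[
\min(\rho,\Im z)\le\sqrt{\rho\Im z}\le C\sqrt{\log N/N}.
\]
For the start from the origin, $|M_0^\infty(z)|=2/|z|\ge1/R_1$ on the hulls, so $\rho\le C\log N/N$.\qed

\subsection{The shape of the hull grown from the origin}

From now on $\mu_0^N=\mu_0^\infty=\delta_0$. We first recover the explicit solution of \cite{dMS,HK} in a convenient form. By \eqref{eq:subord}, $w=h+4t/h$ with $|h|>2\sqrt t$, and $M_t^\infty(w)=2/h$. Integrating gives $U_t^\infty(w)=2\log h+4t/h^2$. Since $U_0^\infty=2\log$, Lemma \ref{lem:limit} yields
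\begin{equation}\label{eq:explicit}
M_t^\infty(w)=\frac2h,\quad f_t^\infty(w)=he^{2t/h^2},\quad(f_t^\infty)'(w)=e^{2t/h^2},\quad\Big|\frac{2t}{h^2}\Big|\le\frac12 .
\end{equation}
Here $h=\frac12(w+\sqrt{w^2-16t})$. So $f_t^\infty(w)$ extends continuously to $(t,w)\in[0,\infty)\times\overline\HH$, and it is $\sqrt e$-Lipschitz in $w$.

Fix $t=T>0$. The map $f_t^\infty$ is $C^1$ on $\overline\HH$, with $|\arg(f_t^\infty)'|\le\frac12$ and $|(f_t^\infty)'|\ge e^{-1/2}$. Thus it is injective on $\overline\HH$, $\Re f_t^\infty$ is increasing on $\R$, and $f_t^\infty(\R)$ is the graph of a $1$-Lipschitz $C^1$ function $\psi\ge0$. The domain $f_t^\infty(\HH)$ is the region above this graph, so
\[
K_t^\infty=\{x+iy:0<y\le\psi(x)\}.
\]
For real $w$ with $|w|\ge4\sqrt t$, $f_t^\infty(w)$ is real. For real $w$ with $|w|<4\sqrt t$, we have $h=2\sqrt te^{i\alpha}$ with $\alpha\in(0,\pi)$, and $\arg f_t^\infty(w)=\alpha-\frac12\sin2\alpha\in(0,\pi)$. Also
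\begin{equation}\label{eq:edge}
f_t^\infty(\pm4\sqrt t)=\pm r_t,\qquad(f_t^\infty)'(\pm4\sqrt t)=\sqrt e .
\end{equation}
So $\psi>0$ exactly on $(-r_t,r_t)$, and $\psi'(\pm r_t)=0$.

Define $x_-=\Re f_t^\infty(\lambda_t^{(1)})$, $x_+=\Re f_t^\infty(\lambda_t^{(N)})$ and
\[
\widetilde K=\{x+iy:x_-\le x\le x_+,\ 0\le y\le\psi(x)\}.
\]
This is the limit hull with each end either cut off or prolonged along the real line, according to the position of the extreme particle.

\begin{proposition}\label{prop:shape}
For the start from the origin and fixed $\beta,t,p>0$, we have $\dH(K_t^N,\widetilde K)\le C\log N/N$ with probability at least $1-CN^{-p}$.
\end{proposition}

\begin{proof}
We may assume that $N$ is large. We work on $\mathcal E$ and put $\eta=1/N$. Theorem \ref{thm:tech} bounds $\log f_s^N-\log f_s^\infty$. It gives $|f_s^N(w)-f_s^\infty(w)|\le C\log N/N$ for $s\le t$, $|w|\le R_1+3$ and $\Im w\ge\eta/2$. By Cauchy's estimate and the Lipschitz bound on $f_s^\infty$, for $s\le t$ and real $u$ with $|u|\le R_1+1$,
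\begin{equation}\label{eq:fclose}
|f_s^N(u+i\eta)-f_s^\infty(u)|+\eta|(f_s^N)'(u+i\eta)|\le\frac{C\log N}N .
\end{equation}

\emph{Step 1: the hull reaches $x_-$ and $x_+$.} We claim that
\begin{equation}\label{eq:tips}
\dist\big(f_s^\infty(\lambda_s^{(j)}),K_t^N\big)\le\frac{C\log N}N\qquad\text{for all }s\le t\text{ and all }j.
\end{equation}
Let $\widehat K$ be the union of the closure of $K_t^N$ and its mirror image in $\R$. For $s\le t$ we have $0<\Im g_s^N(z)\le\Im z$ on $\HH\setminus K_t^N$. By Schwarz reflection, $g_s^N$ extends to an injective holomorphic function on $\C\setminus\widehat K$ that is real exactly at real points. For real $u\notin\widehat K$, apply \eqref{eq:ell} at $u+iy$ and let $y\downarrow0$. Fatou's lemma gives
\[
\frac2N\int_0^t\frac{ds}{(g_s^N(u)-\lambda_s^{(j)})^2}\le-\log(g_t^N)'(u).
\]
The right-hand side is bounded on each compact interval $J\subset\R\setminus\widehat K$ of positive length. By Tonelli's theorem, $\int_J(g_s^N(u)-\lambda_s^{(j)})^{-2}du<\infty$ for almost every $s\le t$. As $g_s^N$ is smooth on $J$, this forces $\lambda_s^{(j)}\notin g_s^N(J)$. Countably many such intervals cover $\R\setminus\widehat K$. So for almost every $s\le t$, the extended map $g_s^N$ omits the value $\lambda_s^{(j)}$ on $\C\setminus\widehat K$.

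For such $s$ let $w=\lambda_s^{(j)}+i\eta$ and $z=f_s^N(w)$. If $z\notin K_t^N$, apply \eqref{koebe} to $g_s^N$ on the disc about $z$ of radius $\dist(z,\widehat K)=\dist(z,K_t^N)$. This gives $\dist(z,K_t^N)\le4\eta|(f_s^N)'(w)|$, which is also true if $z\in K_t^N$. Now \eqref{eq:fclose} proves \eqref{eq:tips} for almost every $s$, and continuity extends it to all $s$.

The paths $s\mapsto\Re f_s^\infty(\lambda_s^{(j)})$ for $j=1$ and $j=N$ are continuous. They start at $0$ and end at $x_-$ and $x_+$. Therefore
\begin{equation}\label{eq:lower}
\dist(x,\Re K_t^N)\le\frac{C\log N}N\qquad\text{for every }x\in[x_-,x_+].
\end{equation}

\emph{Step 2: $f_t^N$ extends across the real line just beyond the extreme particles.} Apply \eqref{eq:exp}, with $b=N/(2\kappa R_1)$, to the Brownian motions reversed from time $t$. Outside an event of probability $4N^{-p}$,
\begin{equation}\label{eq:BM}
\sqrt{\frac\kappa N}\,|B_t^{(j)}-B_s^{(j)}|\le\frac{t-s}{4R_1}+\frac{2\kappa R_1p\log N}N\qquad(s\le t,\ j\in\{1,N\}).
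\end{equation}
Assume this from now on, and put $\delta=(9R_1+2\kappa R_1p\log N)/N$. Solve $\dot u_s=M_s^N(u_s)$ backwards from a real value $u_t\ge\lambda_t^{(N)}+\delta$. Let $\gamma_s=u_s-\lambda_s^{(N)}$. As long as $\gamma_s\ge8R_1/N$, the process $\gamma_s+\sqrt{\kappa/N}B_s^{(N)}$ is absolutely continuous, with derivative
\begin{align*}
\frac2{N\gamma_s}+\frac1N\sum_{j<N}\Big(\frac2{u_s-\lambda_s^{(j)}}-\frac4{\lambda_s^{(N)}-\lambda_s^{(j)}}\Big)
&\le\frac1{4R_1}-\frac2N\sum_{j<N}\frac1{\lambda_s^{(N)}-\lambda_s^{(j)}}\\
&\le\frac1{4R_1}-\frac{N-1}{NR_1}\le-\frac1{4R_1}.
\end{align*}
This computation is pathwise, so $u_s$ need not be adapted. Suppose that $\gamma$ takes the value $8R_1/N$, and let $s<t$ be the largest such time. Integrating over $[s,t]$ and using \eqref{eq:BM} gives $\gamma_t<\delta$, a contradiction. So the backward solution exists down to time $0$. The same argument applies to the left of $\lambda_t^{(1)}$.

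The backward flow therefore extends $f_t^N$ to a holomorphic function $f$ on
\[
\Omega=\C\setminus[b_-,b_+],\qquad b_-=\lambda_t^{(1)}-\delta,\quad b_+=\lambda_t^{(N)}+\delta .
\]
The function $f$ is injective, commutes with complex conjugation, and satisfies $f(w)=w+O(1/|w|)$ at infinity. Since $f(\Omega)\cap\HH=f_t^N(\HH)$, it takes no value in $K_t^N$.

\emph{Step 3: the hull does not go beyond $x_-$ and $x_+$.} Let $\Gamma$ be the boundary of the rectangle $[b_--\eta,b_++\eta]\times[-\eta,\eta]$, and let $\zeta\in K_t^N$. The function $f-\zeta$ has no zeros in $\Omega$, and $\Gamma$ is homotopic in $\Omega$ to a large circle. So $f(\Gamma)$ winds once around $\zeta$, and
\[
\min_\Gamma\Re f\le\Re\zeta\le\max_\Gamma\Re f .
\]
On the horizontal sides of $\Gamma$, $\Re f$ is within $C\log N/N$ of $[x_-,x_+]$. This follows from \eqref{eq:fclose} and symmetry, because $\Re f_t^\infty$ is increasing and Lipschitz on $\R$. If $w_0$ is an upper corner of $\Gamma$, then $f$ is injective on $D(w_0,\sqrt2\eta)$. By \eqref{growth} and \eqref{eq:fclose},
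\[
|f-f(w_0)|\le12\eta|f'(w_0)|\le C\log N/N
\]
on the upper half of the adjacent vertical side. The lower halves follow by symmetry. Hence
\begin{equation}\label{eq:upper}
\dist(\Re\zeta,[x_-,x_+])\le\frac{C\log N}N\qquad\text{for every }\zeta\in K_t^N .
\end{equation}

\emph{Step 4: conclusion.} Let $\rho=C\log N/N$ strictly exceed the bounds in \eqref{eq:lower}, in \eqref{eq:upper}, and in Theorem \ref{thm:hull} for the start from the origin. If $\zeta\in K_t^N$, then $\Im\zeta\le\psi(\Re\zeta)+2\rho$, by Theorem \ref{thm:hull} and because $\psi$ is $1$-Lipschitz. With \eqref{eq:upper}, this gives $\dist(\zeta,\widetilde K)\le4\rho$.

Conversely, let $z=x+iy\in\widetilde K$. If $\psi(x)\ge2\rho$, the point $x+i\max(y,2\rho)$ belongs to $K_t^\infty$ and is at distance more than $\rho$ from $\R$. By Theorem \ref{thm:hull} it lies within $\rho$ of $K_t^N$, so $\dist(z,K_t^N)\le3\rho$. If $\psi(x)<2\rho$, use \eqref{eq:lower} to choose $\zeta\in K_t^N$ with $|\Re\zeta-x|\le\rho$. Then $\Im\zeta\le5\rho$, and $|\zeta-z|\le6\rho$.
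\end{proof}

\subsection{Proof of Theorem \ref{thm:TW}}

The variables $\xi_N^\pm$ are tight, and $f_t^\infty$ is $C^1$ on $\R$. So \eqref{eq:edge} gives
\begin{equation}\label{eq:xpm}
N^{2/3}(\pm x_\pm-r_t)-r_t\xi_N^\pm\longrightarrow0\qquad\text{in probability}.
\end{equation}
By Proposition \ref{prop:shape}, $N^{2/3}(\sup\Re K_t^N-x_+)\to0$ in probability. This proves \eqref{eq:TW1}.

Let $\omega=\max(|x_+-r_t|,|x_-+r_t|)$. When $\omega<r_t$, we have
\[
\omega\le\dH(\widetilde K,K_t^\infty)\le\omega+\max_{|x|\ge r_t-\omega}\psi(x).
\]
The lower bound follows by projecting onto $\R$. For the upper bound, a point of $\widetilde K$ outside the closure of $K_t^\infty$ is real and within $\omega$ of $r_t$ or $-r_t$. A point $x+iy\in K_t^\infty\setminus\widetilde K$ has $|x|\ge r_t-\omega$, and it is within $\omega+\psi(x)$ of one of the points $x_\pm\in\widetilde K$. Since $\psi(\pm r_t)=\psi'(\pm r_t)=0$, the maximum is $o(\omega)$ as $\omega\to0$. Now \eqref{eq:TW2} follows from \eqref{eq:xpm} and Proposition \ref{prop:shape}. The last assertion of the theorem holds because $\xi_N^\pm$ are tight and $\mathrm{TW}_\beta$ is non-degenerate.\qed

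\appendix
\section{Stability}

The following statement collects classical arguments from the theory of univalent functions. Part (i) is the Noshiro--Warschawski criterion.

\begin{proposition}\label{prop:stab}
Let $\mu$ be a compactly supported probability measure on $\R$, let $U(w)=2\int\log(w-x)\mu(dx)$, and let $M=U'$. Fix $w\in\HH$.
\begin{enumerate}
\item[(i)] $U$ is injective on $\HH$.
\item[(ii)] If $0<r\le\Im w$, $u\in\HH$ and $|u-w|\ge r$, then $|U(u)-U(w)|\ge r|M(w)|/4$.
\item[(iii)] Let $V$ be holomorphic on $\HH$ and let $0<16\delta\le\Im w\,|M(w)|$. If $|V-U|\le\delta$ on the closure of $D(w,\Im w/2)$, then $V(u)=U(w)$ for some $u\in\HH$ with $|u-w|\le8\delta/|M(w)|$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $u\ne w$, the quotient $(U(u)-U(w))/(u-w)$ is the average of $M$ over the segment from $w$ to $u$. It has negative imaginary part, which proves (i). By \eqref{koebe}, $U(D(w,r))$ contains $D(U(w),r|M(w)|/4)$. By (i), no point outside $D(w,r)$ is mapped into this disc, which proves (ii). For (iii), take $r=8\delta/|M(w)|\le\Im w/2$. On the circle $|u-w|=r$, part (ii) gives $|U(u)-U(w)|\ge2\delta>|V(u)-U(u)|$. By Rouch\'e's theorem, $V-U(w)$ has a zero in $D(w,r)$.
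\end{proof}

\begin{thebibliography}{99}

\bibitem{ABKM} T. Alberts, S.-S. Byun, N.-G. Kang and N. Makarov. Pole dynamics and an integral of motion for multiple SLE(0). \emph{Selecta Math. (N.S.)} 30 (2024), Paper No. 92.

\bibitem{Bender} M. Bender. Global fluctuations in general $\beta$ Dyson's Brownian motion. \emph{Stochastic Process. Appl.} 118 (2008), 1022--1042.

\bibitem{BDN} P. Bianchi, M. Debbah and J. Najim. Asymptotic independence in the spectrum of the Gaussian unitary ensemble. \emph{Electron. Commun. Probab.} 15 (2010), 376--395.

\bibitem{Biane} P. Biane. On the free convolution with a semi-circular distribution. \emph{Indiana Univ. Math. J.} 46 (1997), 705--718.

\bibitem{BMP} P. Bourgade, K. Mody and M. Pain. Optimal local law and central limit theorem for $\beta$-ensembles. \emph{Comm. Math. Phys.} 390 (2022), 1017--1079.

\bibitem{CLM} A. Campbell, K. Luh and V. Margarint. Rate of convergence in multiple SLE using random matrix theory. \emph{Random Matrices Theory Appl.} 14 (2025), 2450028. Statements are quoted from arXiv:2301.04722.

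\bibitem{Cardy} J. Cardy. Stochastic Loewner evolution and Dyson's circular ensembles. \emph{J. Phys. A} 36 (2003), L379--L386.

\bibitem{CL} E. C\'epa and D. L\'epingle. Diffusing particles with electrostatic repulsion. \emph{Probab. Theory Related Fields} 107 (1997), 429--449.

\bibitem{dMS} A. del Monaco and S. Schlei{\ss}inger. Multiple SLE and the complex Burgers equation. \emph{Math. Nachr.} 289 (2016), 2007--2018.

\bibitem{Demni} N. Demni. Radial Dunkl processes: existence, uniqueness and hitting time. \emph{C. R. Math. Acad. Sci. Paris} 347 (2009), 1125--1128.

\bibitem{EK} S. N. Ethier and T. G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.

\bibitem{HK} I. Hotta and M. Katori. Hydrodynamic limit of multiple SLE. \emph{J. Stat. Phys.} 171 (2018), 166--188.

\bibitem{HL} J. Huang and B. Landon. Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general $\beta$ and potentials. \emph{Probab. Theory Related Fields} 175 (2019), 209--253.

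\bibitem{Isr} S. Israelsson. Asymptotic fluctuations of a particle system with singular interaction. \emph{Stochastic Process. Appl.} 93 (2001), 25--56.

\bibitem{KK} M. Katori and S. Koshida. Gaussian free fields coupled with multiple SLEs driven by stochastic log-gases. arXiv:2001.03079.

\bibitem{Law} G. F. Lawler. \emph{Conformally Invariant Processes in the Plane}. American Mathematical Society, 2005.

\bibitem{Pom} Ch. Pommerenke. \emph{Boundary Behaviour of Conformal Maps}. Springer, 1992.

\bibitem{RRV} J. A. Ram\'irez, B. Rider and B. Vir\'ag. Beta ensembles, stochastic Airy spectrum, and a diffusion. \emph{J. Amer. Math. Soc.} 24 (2011), 919--944.

\bibitem{RV} M. R\"osler and M. Voit. Markov processes related with Dunkl operators. \emph{Adv. in Appl. Math.} 21 (1998), 575--643.

\bibitem{Schramm} O. Schramm. Scaling limits of loop-erased random walks and uniform spanning trees. \emph{Israel J. Math.} 118 (2000), 221--288.

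\bibitem{Unt} J. Unterberger. Global fluctuations for 1D log-gas dynamics. \emph{Stochastic Process. Appl.} 128 (2018), 4104--4153.

\end{thebibliography}

\end{document}
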